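\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\begin{trivlist}
\item[\hspace{\labelsep}{\bf\noindent Proof: }]}{\hfill\rule{2mm}{2mm}\end{trivlist}}

\def\p{{\mathbf{p}}}
\def\q{{\mathbf{q}}}
\def\C{\overline C}
\def\D{\overline D}
\def\paths{{\cal P}}

\begin{document}
\sloppy

\title{Tight Bounds on the Price of Anarchy\\ in Bicriteria Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The time needed to deliver packets along fixed paths is governed by the
congestion $C$ and the longest path length $D$. Busch and Kannan introduced
games in which selfish players weigh both quantities. Their main theorem
bounds the price of anarchy of {\em sum-bucket games} on $n$ nodes by
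$O(\C^*\D^*\log^2 n/(\C^*+\D^*))$, where $\C^*$ and $\D^*$ are the normalized
congestion and length of an optimal routing. We give tight bounds in their
model, which has pure equilibria and arbitrary sets of allowed paths.
The bounds use a function $\Gamma_n(a)$ of order $a+\log n/\log(2+(\log n)/a)$.
\begin{itemize}
\item
{\em Sum-bucket games} have price of anarchy
$O(\Gamma_n(\C^*\D^*)/(\C^*+\D^*))$, so the factor $\log^2 n$ is replaced by
an additive term. This is tight for every $\C^*$, every normalized length
$\D^*\ge3$, and every $n\ge16\D^*$. For graphs with $m$ edges,
$\C^*\le m^{1/3}$ and $3\le\D^*\le m^{1/3}$, we also find the leading
constant, away from the jumps caused by rounding. For the original objective
$C+D$ we lower the factor $\log^3 n$ to $\log n$, and give a sharper form
that is tight when $3\le D^*\le n^{1/3}$.
\item
{\em Max games} with paths of length at most $L$ have price of anarchy
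$O(\Gamma_n(L))$, which is tight when $3\le L\le n/16$.
{\em Sum games} that have an equilibrium have price of anarchy
$O(D^*\Gamma_n(C^*)/(C^*+D^*))$, which is tight when $3\le D^*\le n^{1/3}$.
\end{itemize}
\end{abstract}

\section{Introduction}

Suppose that each packet in a network has been given a path. If $C$ paths
share an edge and some path has $D$ edges, then delivery takes at least
$\max(C,D)$ steps. When $C$ and $D$ are the largest such values, a schedule
with $O(C+D)$ steps exists~\cite{LMR94}. Good paths must therefore be both
short and lightly loaded.

Busch and Kannan~\cite{BK08} asked how good the paths are when each one is
chosen by a selfish player. Player $i$ cares about the largest congestion
$C_i$ on its path and about the length $D_i$ of the path. The loss due to
selfishness is measured by the {\em price of anarchy} ($PoA$)~\cite{KP99},
the ratio between the social cost of the worst pure Nash equilibrium and the
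optimal social cost.

Our main result determines the worst-case price of anarchy of their
sum-bucket game, for which they left a gap of $\log^2 n$ on graphs with $n$
nodes. We also give tight bounds for their other two games. As
in~\cite{BK08}, each player has its own set of allowed paths, and our lower
bounds use this freedom. The results are expressed through a function
$$
\Gamma_n(a)=\Theta\left(a+\frac{\log n}{\log(2+(\log n)/a)}\right),
$$
defined exactly in Section~\ref{section:definitions}. It is
$\Theta(\log n/\log\log n)$ for constant $a$, and $\Theta(a)$ for $a\ge\log n$.

\subsection{Max Games}

In a max game, player $i$ pays $\max(C_i,D_i)$ and the social cost is
$\max(C,D)$. Let $L$ be the length of the longest allowed path. The bound
of~\cite{BK08} is $PoA=O(L+\log n)$. We prove
$$PoA=O(\Gamma_n(L)),$$
which is smaller when $L=o(\log n)$. We give matching instances for all
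$3\le L\le n/16$.

\subsection{Sum Games}

In a sum game, player $i$ pays $C_i+D_i$ and the social cost is $C+D$.
Such a game may have no equilibrium, and~\cite{BK08} gives no bound for the
equilibria that do exist. We show that they satisfy
$$PoA=O\left(\frac{D^*\cdot\Gamma_n(C^*)}{C^*+D^*}\right),$$
where the starred values belong to an optimal routing. The bound is tight
when $3\le D^*\le n^{1/3}$.

The sum-bucket game is a variation that always has equilibria. Paths are
grouped into buckets by length, lengths are rounded up to the form $2^k-1$,
and a player feels only the congestion from its own bucket. Bars denote the
resulting {\em normalized} quantities. The main theorem of~\cite{BK08} is
$PoA=O(\C^*\D^*\log^2 n/(\C^*+\D^*))$. We improve it to
\begin{equation}
\label{eqn:main}
PoA\le\frac{8\,\Gamma_n(\C^*\D^*)}{\C^*+\D^*}
=O\left(\frac{\C^*\D^*+\log n}{\C^*+\D^*}\right).
\end{equation}
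The first bound is tight up to a constant for every $\C^*$, every normalized
length $\D^*\ge3$, and every $n\ge16\D^*$
(Theorems~\ref{theorem:bucket-upper} and~\ref{theorem:bucket-lower}).
If one of $\C^*,\D^*$ is constant, the guarantee improves from $O(\log^2 n)$
to $O(\log n/\log\log n)$. If in addition the other is at least $\log n$, it
improves to $O(1)$.

We then find the leading constant. Consider graphs with at most $m$ edges,
where $m\to\infty$, and let $\C^*\le m^{1/3}$ and $3\le\D^*\le m^{1/3}$.
Theorem~\ref{theorem:exact} bounds the worst price of anarchy from above and
from below by expressions of the form
$$
\frac{H+2^{\lfloor\lg H\rfloor}}{\C^*+\D^*},
\qquad H=(1\pm o(1))\left(\D^*+\Gamma_m(\C^*\D^*)\right).
$$
In particular, when $\C^*$ and $\C^*\D^*/\log m$ tend to infinity in this
range, the correct replacement for $\log^2 n$ is a number that oscillates
between $3/2$ and $2$.

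Sum-bucket equilibria can also be judged by the original objective $C+D$.
For the resulting ratio $PoA'$, the analysis of~\cite{BK08} gives
$O(\min(C^*,D^*)\log^3 n)$. With $g=\Gamma_n(C^*D^*)$, we prove
$$
PoA'=O\left(\frac{g\log(2\min(g,n))}{C^*+D^*}\right)
=O(\min(C^*,D^*)\log n).
$$
The first bound is tight when $3\le D^*\le n^{1/3}$.

The improvement comes from the choice of the quantity that is tracked.
The proof in~\cite{BK08} passes from congested edges to the optimal paths of
their users, and loses $\D^*$ units of congestion in each step. We track the
congestion of an edge in a bucket {\em plus} the rounded length of that
bucket, and this sum loses only one unit in each step. We also count only
buckets whose rounded length is at most $\D^*$, so longer paths never enter
the count.

\subsection{Related Work}

Games in which a player pays for the worst edge on its path were studied by
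Banner and Orda~\cite{BO07} and by Busch and Magdon-Ismail~\cite{BM09}.
The latter proved $PoA=O(L+\log n)$ for the social cost $C$, by the expansion
argument that~\cite{BK08} adapts. Busch, Kannan, and
Vasilakos~\cite{BKV08,BKV12} developed buckets into service classes. For the
resulting quality of routing games, \cite{BKV12} reports a price of anarchy
of $O(\log^4 n)$ when $C^*$ or $D^*$ is constant. We know of no earlier bound
for sum-bucket games that is free of multiplicative logarithms.

Another line of work changes the player cost into a sum of
exponential~\cite{KB10} or polynomial~\cite{KBV10} edge costs. Those results
concern different games and the social cost $C$ alone.

The closest work to ours is~\cite{BK08}, and we use several older ideas.
Counting the links above each load level, with factorial growth between
levels, comes from the analysis of parallel links by Czumaj and
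V\"ocking~\cite{CV07}, Awerbuch, Azar, Richter, and Tsur~\cite{AART06}, and
Gairing, L\"ucking, Mavronicolas, and Monien~\cite{GLMM06}. A trade-off with
the shape of $\Gamma_n(a)/a$ appears in~\cite{AART06} for restricted parallel
links. Our ladders are path versions of the layered examples for that model.
Our rings build on the example of~\cite{BK08} in which every alternative path
crosses one edge of a crowded path. The exponential weights that we use for
sum games are familiar from online routing~\cite{AAFPW97}.

\subsection*{Outline of Paper}

Section~\ref{section:definitions} defines the games and the function $\Gamma$.
Section~\ref{section:instances} builds the instances behind all the lower
bounds. Section~\ref{section:max} treats max games, and
Section~\ref{section:sum} treats sum and sum-bucket games.
Section~\ref{section:conclusions} lists open problems. The appendix proves
the elementary properties of $\Gamma$.

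\section{Definitions}
\label{section:definitions}

A {\em routing game} has $N$ players and a simple graph $G$, directed or
undirected, with $n$ nodes and $m$ edges. Player $i$ has a nonempty set
$\paths_i$ of simple paths from a source to a different destination.
The longest path in these sets has length $L$. A {\em routing}
$\p=[p_1,\ldots,p_N]$ selects $p_i\in\paths_i$ for each $i$.
Let $C_e$ be the number of selected paths that contain edge $e$, and put
$$
C_i=\max_{e\in p_i}C_e,\qquad D_i=|p_i|,\qquad
C=\max_iC_i,\qquad D=\max_iD_i.
$$
We write $C_e(\p)$, $C(\p)$, and so on when the routing must be named.

A path lies in {\em bucket} $k$ if its length is in $[2^k,2^{k+1})$. Its
normalized length is then $d_k=2^{k+1}-1$. There are $K=\lfloor\lg L\rfloor+1$
buckets, where $\lg$ is the binary logarithm. A {\em channel} is a pair
$(e,k)$ of an edge and a bucket. A path uses this channel if it contains $e$
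and lies in bucket $k$. Let $C_{e,k}$ be the number of selected paths that
use it. If $p_i$ lies in bucket $k$, put $\C_i=\max_{e\in p_i}C_{e,k}$ and
$\D_i=d_k$. Also put $\C=\max_i\C_i$ and $\D=\max_i\D_i$. The three games
of~\cite{BK08} have the following costs.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
game & player cost $pc_i$ & social cost $SC$\\ \hline
max & $\max(C_i,D_i)$ & $\max(C,D)$\\
sum & $C_i+D_i$ & $C+D$\\
sum-bucket & $\C_i+\D_i$ & $\C+\D$\\ \hline
\end{tabular}
\end{center}

In a {\em Nash-routing}, no player can lower its cost by changing only its own
path. Max games and sum-bucket games always have Nash-routings~\cite{BK08}.
Starred quantities refer to a routing of minimum social cost. If there are
several, our upper bounds hold for each. The price of anarchy is the maximum
of $SC(\p)/SC^*$ over the Nash-routings $\p$. For a sum-bucket game, $PoA'$
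is the maximum of $(C(\p)+D(\p))/(C^*+D^*)$ over its Nash-routings, where
$C^*,D^*$ belong to a routing that minimizes $C+D$.

For $x\ge a>0$, let
$$I_a(x)=\int_a^x\ln(u/a)\,du=x\ln(x/a)-x+a.$$
For $y\ge0$, define $\Gamma(a,y)$ as the unique $x\ge a$ with $I_a(x)=y$.
We abbreviate $\Gamma_n(a)=\Gamma(a,\ln n)$. For integers $t\ge a\ge1$, let
$F_a(t)=\prod_{j=a+1}^t(j/a)$. Constants in asymptotic notation are absolute
unless we say otherwise.

\begin{lemma}
\label{lemma:gamma}
The following hold.
\begin{enumerate}
\item[(i)] $\Gamma$ is nondecreasing in both arguments. For $s,s'>0$,
$$\min(s,s')\,\Gamma(a,y)\le\Gamma(sa,s'y)\le\max(s,s')\,\Gamma(a,y).$$
\item[(ii)] $a\le\Gamma(a,y)\le a+\sqrt{2ay}+2y$.
\item[(iii)] $\Gamma(a,y)=\Theta(a+y/\ln(2+y/a))$.
\item[(iv)] $\exp(I_a(t))\le F_a(t)\le t\exp(I_a(t))$.
\end{enumerate}
\end{lemma}

The function $\Gamma$ enters our counting arguments in the following way.

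\begin{lemma}
\label{lemma:growth}
Let $T\ge a\ge1$ be integers. Suppose that numbers $x_a,\ldots,x_T$ satisfy
$x_a\le M$, $x_T\ge1$, and $t\,x_t\le a\,x_{t-1}$ for $a<t\le T$. Then
$T\le\Gamma(a,\ln M)$.
\end{lemma}

\begin{proof}
We have $M\ge x_a\ge F_a(T)\,x_T\ge\exp(I_a(T))$, and $I_a$ is increasing.
\end{proof}

\section{Game Instances with Detours}
\label{section:instances}

Fix integers $c\ge1$, $b\ge1$, and $\ell\ge3$. A {\em plan} consists of players
and of oriented paths called {\em homes}. There are two kinds of homes.
A {\em block} has $b$ edges and shares no node with another home.
A {\em side path} has any positive length and may overlap other side paths,
but its two end nodes lie on no other home.

Each player is a {\em resident} of one home, and $w(A)$ denotes the number of
residents of $A$. Each player also has a {\em target}, which is an edge of a
block other than its home. We call that block its target block. We require:
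\begin{enumerate}
\item[(P1)] No edge is the target of more than $c$ players.
\item[(P2)] There are no two blocks such that each contains the target of a
resident of the other.
\end{enumerate}

To turn a plan into a game, number the distinct pairs (home, target) of the
players by $s=1,\ldots,Q$. Suppose that in pair $s$ the home runs from $u$ to
$v$ and the target runs from $x$ to $x'$. The {\em detour} of this pair starts
at $u$, visits the first $\ell-3$ nodes of the sequence
$$z_s,\ \alpha_{2s+1},\ \beta_1,\ \alpha_{2s+2},\ \beta_2,\
\alpha_{2s+3},\ \beta_3,\ \ldots,$$
and then visits $x,x',v$. The nodes $z_j,\alpha_j,\beta_j$ lie on no home, and
detours that name the same node share it. Each detour is a simple path of
length $\ell$.

Every player of the plan has two strategies, its home and its detour. We add
$c$ {\em passive} players, whose only strategy is one further path of length
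$\ell$, disjoint from everything else. The graph is the union of all these
paths, and may be read as directed or undirected. We add isolated nodes when
a given number of nodes is required. In the {\em home routing}, every
resident uses its home.

\begin{lemma}
\label{lemma:plan}
The game of a plan has the following properties.
\begin{enumerate}
\item[(a)] The routing in which all residents take their detours has $C=\C=c$
and $D=\ell$. It minimizes each of $C$, $D$, $\C$, and $\D$.
\item[(b)] If a player with target block $A'$ leaves the home routing for its
detour, its path congestion becomes $w(A')+1$. If $b=\ell$, this is also its
normalized congestion.
\item[(c)] At most $3Q+2\ell+1$ nodes of the paths lie outside the homes.
If the homes have total length $S$, the paths have $O(S+\ell(Q+1))$ nodes and
edges in all.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that any edge of a detour determines the target of that detour.
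An edge inside a block is the target itself. An edge at $z_s$ determines $s$.
So does an edge between $\alpha_j$ and $\beta_k$, since $j-k\in\{2s,2s+1\}$.
An edge between an $\alpha$ or $\beta$ node and a home ends at the tail of
the target.

The remaining edges join an end node of the player's home to the target
block. If one endpoint is on a side path, that path is the home. Otherwise
(P2) determines which of the two blocks is the home. If the edge meets the
first node of the home, its other endpoint is the tail of the target.
If it meets the last node, its other endpoint is the head of the target.
An edge of a block is determined by its tail, and also by its head.
This proves the claim.

By (P1), at most $c$ players use any edge when all residents take detours.
The passive players force $C\ge\C\ge c$ and $D\ge\ell$ in every routing.
This gives (a).

The target is the only edge of a detour that lies on a home. In the home
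routing it carries $w(A')$ paths, all of length $b$. This gives (b).

There are at most $Q$ nodes $z_j$, at most $2Q+\ell/2$ nodes $\alpha_j$, and
at most $\ell/2$ nodes $\beta_j$. The passive path has $\ell+1$ nodes.
The second statement of (c) follows by adding up path lengths.
\end{proof}

Call a plan {\em balanced} if $w(A')\ge w(A)-1$ whenever a resident of a block
$A$ has target block $A'$. We use two kinds of plans. Note that one block can
hold the targets of $cb$ players.

A {\em ring of load $w$}, where $w\le cb$, consists of three blocks in cyclic
order, each with $w$ residents. Their targets are spread evenly over the next
block. A ring is balanced and has $Q\le3b$. By Lemma~\ref{lemma:plan}(c), its
game needs at most
\begin{equation}
\label{eqn:ring}
3(b+1)+9b+2\ell+1\le16\max(b,\ell)
\end{equation}
nodes.

Let $r$ divide $cb$, put $a=cb/r$, and let $t\ge a$ be an integer.
A {\em ladder of height $t$ and step $r$} has levels $t,t-1,\ldots,0$.
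Level $j$ has $n_j$ blocks with $jr$ residents each, where
$$n_t=1,\qquad n_{j-1}=\lceil jn_j/a\rceil.$$
The targets of level $j\ge1$ are spread evenly over level $j-1$. This
satisfies (P1), because $jrn_j\le cb\,n_{j-1}$. The top block contains no
target. A ladder of step $1$ is balanced.

\begin{lemma}
\label{lemma:ladder}
A ladder of step $r$ and height $t=\lfloor\Gamma(a,y)\rfloor$ has at most
$2t^3\exp(y)$ blocks and at most $rt^4\exp(y)$ players.
\end{lemma}

\begin{proof}
We have $n_{j-1}\le(j/a)n_j+1$. For $a\le j\le t$, downward induction
therefore gives
$$n_j\le(t-j+1)\prod_{i=j+1}^t(i/a)\le tF_a(t).$$
For $1\le j\le a$ we have $n_{j-1}\le n_j$. By Lemma~\ref{lemma:gamma}(iv),
every level has at most $t^2\exp(y)$ blocks. There are $t+1$ levels, of which
$t$ have residents, and no block has more than $rt$ residents.
\end{proof}

\section{Max Games}
\label{section:max}

Max games show the counting argument in its simplest form.

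\begin{theorem}[Price of anarchy in max games]
Every max game has $PoA\le2\Gamma_n(L)$.
\end{theorem}

\begin{proof}
Let $\p$ be a Nash-routing, let $\q$ be optimal, and put $a=C^*L$.
Let $X_t$ be the set of edges with $C_e(\p)\ge t$, and let $\Pi_t$ be the set
of players with $C_i(\p)\ge t$. Counting the uses of the edges in $X_t$ gives
$t|X_t|\le L|\Pi_t|$.

Let $t>a$ and $i\in\Pi_t$. Switching to $q_i$ must cost player $i$ at least
$t$. Since $|q_i|\le L<t$, the path $q_i$ contains an edge of $X_{t-1}$.
Hence $|\Pi_t|\le C^*|X_{t-1}|$, and $t|X_t|\le a|X_{t-1}|$.

If $C(\p)\ge a$, Lemma~\ref{lemma:growth} gives $C(\p)\le\Gamma(a,\ln m)$.
Otherwise this inequality is immediate. Since $m\le n^2$,
Lemma~\ref{lemma:gamma}(i) gives $C(\p)\le2C^*\Gamma_n(L)$. Finally,
$D(\p)\le L\le\Gamma_n(L)$ and $SC^*\ge C^*\ge1$.
\end{proof}

\begin{theorem}[Tightness for max games]
For all $L\ge3$ and $n\ge16L$, some max game with $n$ nodes and longest
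allowed path length $L$ has $PoA=\Omega(\Gamma_n(L))$.
\end{theorem}

\begin{proof}
We use balanced plans with $c=2$, $b=L$, and $\ell=3$, in which every block
has at least $L$ residents. The optimal social cost is $3$. A resident of $A$
pays $w(A)$ at home, so the home routing is a Nash-routing by
Lemma~\ref{lemma:plan}(b).

If $L\ge\ln n$, or if $n$ is below a suitable absolute constant, then
$\Gamma_n(L)=O(L)$. A ring of load $L$ suffices, by (\ref{eqn:ring}).

Otherwise let $t=\lfloor\Gamma(L,\frac12\ln n)\rfloor$. Then
$t\ge\Gamma_n(L)/4$ and $t=O(\log n)$. Build the ladder of height $t$ and step
$1$ as if $c$ were $1$, and delete the levels below $L$. Complete each block
of level $L$ to a ring of load $L$ by adding two new blocks. Now every edge
is the target of at most two players. By Lemmas~\ref{lemma:plan}(c)
and~\ref{lemma:ladder}, the game needs $\sqrt n(\log n)^{O(1)}\le n$ nodes.
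Its home routing has social cost $t$.
\end{proof}

\section{Sum Games}
\label{section:sum}

We first bound the equilibria of sum games, when they exist. We then turn to
sum-bucket games and the main results.

\subsection{Price of Anarchy in Sum Games}

In a sum game a player can trade length against congestion. Exponential
weights account for all such trades at once.

\begin{lemma}
\label{lemma:sum}
Let $\p$ be a Nash-routing of a sum game. For every $\lambda>0$,
$$\lambda\,C(\p)\le\ln m+C^*\exp(2\lambda D^*).$$
\end{lemma}

\begin{proof}
Unstarred quantities refer to $\p$. Let $\q$ be optimal, and let $e_i$ be an
edge of $q_i$ with the largest $C_e$. Player $i$ does not gain by switching to
$q_i$, so
\begin{equation}
\label{eqn:sum-nash}
C_i+D_i\le C_{e_i}+1+D^*\le C_{e_i}+2D^*.
\end{equation}
Put $Z=\sum_e\exp(\lambda C_e)$. Each edge equals $e_i$ for at most $C^*$
players. Using $\lambda D_i\le\exp(\lambda D_i)$, we get
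\begin{align*}
\lambda\sum_eC_e\exp(\lambda C_e)
&=\lambda\sum_i\sum_{e\in p_i}\exp(\lambda C_e)
\le\sum_i\lambda D_i\exp(\lambda C_i)\\
&\le\sum_i\exp(\lambda(C_i+D_i))
\le C^*\exp(2\lambda D^*)\,Z.
\end{align*}
The numbers $\pi_e=\exp(\lambda C_e)/Z$ form a probability distribution on
$m$ edges. Its entropy is $\ln Z-\lambda\sum_e\pi_eC_e$, and is at most
$\ln m$. Thus $\lambda C\le\ln Z\le\ln m+C^*\exp(2\lambda D^*)$.
\end{proof}

\begin{theorem}[Price of anarchy in sum games]
Every sum game that has a Nash-routing satisfies
$PoA=O(D^*\Gamma_n(C^*)/(C^*+D^*))$.
\end{theorem}

\begin{proof}
Choose $\lambda$ so that $\exp(2\lambda D^*)=2+(\ln n)/C^*$.
By Lemmas~\ref{lemma:sum} and~\ref{lemma:gamma}(iii), every Nash-routing has
$$
C\le\frac{2D^*(2C^*+3\ln n)}{\ln(2+(\ln n)/C^*)}=O(D^*\Gamma_n(C^*)).
$$
Inequality (\ref{eqn:sum-nash}) also gives $D\le C+D^*$.
\end{proof}

\begin{theorem}[Tightness for sum games]
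For all sufficiently large $n$, all $c\ge1$, and all $3\le\ell\le n^{1/3}$,
some sum game with $n$ nodes, $C^*=c$, and $D^*=\ell$ has a Nash-routing of
social cost $\Omega(\ell\,\Gamma_n(c))$.
\end{theorem}

\begin{proof}
If $c\ge\ln n$, then $\Gamma_n(c)=O(c)$, and the home routing of a ring with
$b=\ell$ and load $c\ell$ suffices.

Otherwise let $b=\lceil\ell/2\rceil$ and
$t=\lfloor\Gamma(c,\frac14\ln n)\rfloor$. Then $t\ge\Gamma_n(c)/8$ and
$t=O(\log n)$. Take the ladder of height $t$ and step $b$, for which $a=c$.
A resident of level $j$ pays $jb+b$ at home. Its detour would cost
$(j-1)b+1+\ell\ge jb+b$. So the home routing is a Nash-routing, and its
congestion is at least $tb\ge\ell\,\Gamma_n(c)/16$.
By Lemmas~\ref{lemma:plan}(c) and~\ref{lemma:ladder}, the game needs at most
$\ell^2n^{1/4}(\log n)^{O(1)}\le n$ nodes.
\end{proof}

\subsection{Sum-bucket Games}

\subsubsection{Price of Anarchy in Sum-bucket Games}

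Let $\p$ be a Nash-routing of a sum-bucket game. Let $\q$ be any routing, and
let $c,\ell$ be integers with $\C(\q)\le c$ and $\D(\q)\le\ell$.
Define the {\em height} of a channel by
$$h(e,k)=C_{e,k}(\p)+d_k.$$
The cost of a player in $\p$ is the largest height of a channel that it uses.
For an integer $t\ge0$, put
$$
X_t=\{(e,k): d_k\le\ell \text{ and } h(e,k)\ge\ell+t\},
\qquad
\Pi_t=\{i: pc_i(\p)\ge\ell+t\}.
$$
The set $X_t$ omits the buckets of long paths, while $\Pi_t$ may contain
players from any bucket.

\begin{lemma}
\label{lemma:expansion}
For every $t\ge1$, we have $t|X_t|\le\ell|\Pi_t|$ and $|\Pi_t|\le c|X_{t-1}|$.
\end{lemma}

\begin{proof}
Let $(e,k)\in X_t$. Since $d_k\le\ell$, at least $t$ players use this channel
in $\p$. Each of them belongs to $\Pi_t$. Each of them also has a path of
length at most $d_k\le\ell$, and so uses at most $\ell$ channels.
Counting the uses of channels in $X_t$ gives the first inequality.

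Now let $i\in\Pi_t$, and let $k$ be the bucket of $q_i$. Then $d_k\le\ell$.
A switch to $q_i$ raises the height of any channel by at most one. Since the
switch does not help player $i$,
$$\ell+t\le pc_i(\p)\le1+\max_{e\in q_i}h(e,k).$$
Thus $q_i$ uses a channel of $X_{t-1}$. At most $c$ paths of $\q$ use any one
channel, which gives the second inequality.
\end{proof}

\begin{lemma}
\label{lemma:height}
Let $U=\ell+\Gamma(c\ell,\ln\min(N,mK))$. Every player has $pc_i(\p)\le U+1$.
Moreover, $\C(\p)\le U$, $\D(\p)\le U$, and $U\le4\Gamma_n(c\ell)$.
\end{lemma}

\begin{proof}
Put $a=c\ell$, and write the largest player cost as $\ell+1+T$.
If $T<a$, the first claim is immediate, so let $T\ge a$.
The set $\Pi_{T+1}$ is nonempty, so $|X_T|\ge1$ by
Lemma~\ref{lemma:expansion}. The same lemma gives $t|X_t|\le a|X_{t-1}|$ for
all $t\ge1$, and $|X_a|\le\ell N/a\le N$. Also $|X_a|\le mK$, the number of
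channels. Lemma~\ref{lemma:growth} now gives $T\le\Gamma(a,\ln\min(N,mK))$,
which is the first claim.

Both $\C_i$ and $\D_i$ are at least $1$, so both are at most $U$.
Finally, $mK\le n^3$ and $\ell\le\Gamma_n(a)$, so Lemma~\ref{lemma:gamma}(i)
gives $U\le4\Gamma_n(a)$.
\end{proof}

Taking $\q$ to be optimal proves (\ref{eqn:main}).

\begin{theorem}[Price of anarchy in sum-bucket games]
\label{theorem:bucket-upper}
Every sum-bucket game satisfies
$$
PoA\le\frac{8\,\Gamma_n(\C^*\D^*)}{\C^*+\D^*}
=O\left(\frac{\C^*\D^*}{\C^*+\D^*}
+\frac{\log n}{(\C^*+\D^*)\log\bigl(2+\frac{\log n}{\C^*\D^*}\bigr)}\right).
$$
\end{theorem}

By the definition of $U$, the theorem also holds with the number of players
$N$ in place of $n$. The bound $pc_i(\p)\le U+1$ does not depend on powers of
two. Its proof applies to any division of the paths into $K$ non-interfering
classes, provided that class $k$ has an integer charge $d_k$ that is at least
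the length of each of its paths.

The case $\D^*=1$ is degenerate. Every player then uses, in the optimal
routing, the edge from its source to its destination. The graph is simple, so
at most $\C^*$ players can ever use a given edge as their entire path.
Every player can therefore secure cost at most $\C^*+1$, and $PoA\le2$.
We next treat the other possible values, $\D^*\in\{3,7,15,\ldots\}$.

\subsubsection{Tight Instances of Sum-bucket Games}

From now on all plans have $b=\ell$, so blocks and detours lie in the same
bucket. By Lemma~\ref{lemma:plan}(b), no resident of a block wants to leave
the home routing of a balanced plan. The next lemma supplies crowded blocks
that have room for the targets of further players.

\begin{lemma}
\label{lemma:room}
For every $\varepsilon\in(0,1)$ there is an $M_0$ with the following property.
Let $M\ge M_0$, $c\ge1$, and $3\le\ell\le M^{1/3}$. Then there is an integer
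$t$ with
$$(1-\varepsilon)\Gamma_M(c\ell)\le t\le\Gamma_M(c\ell),$$
and a balanced plan without side paths in which some blocks have exactly $t$
residents.

To this plan one can add any family of at most $\ln M$ side paths, of total
length at most $M^{3/4}$ and with at most $t\ln M$ residents in all, so that
each new player has a target block with $t$ residents. With or without this
addition, the game has at most $M$ nodes and at most $M$ edges.
\end{lemma}

\begin{proof}
Put $a=c\ell$ and $y=\ln M$. In this proof, constants may depend on
$\varepsilon$, and $M$ is large.

Suppose that $a\ge y^2$. Lemma~\ref{lemma:gamma}(ii) gives
$\Gamma(a,y)\le(1+\sqrt{2/y}+2/y)a$. Hence
$t=\lfloor(1-\varepsilon/2)a\rfloor$ is in the required range.
Take $\lceil2y/\varepsilon\rceil$ disjoint rings of load $t$. Each block has
room for $a-t\ge\varepsilon a/2$ more targets, so there is room for $ty$ new
players. After the addition there are $O(y)$ homes and $O(y\ell)$ edges in
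blocks, so $Q=O(y^2\ell)$. By Lemma~\ref{lemma:plan}(c), the numbers of nodes
and edges are $O(M^{3/4}+y^2\ell^2)$, which is at most $M$.

Suppose that $a<y^2$. Let $t=\lfloor\Gamma(a,(1-\varepsilon/2)y)\rfloor$.
Lemma~\ref{lemma:gamma}(i) gives $t\ge(1-\varepsilon/2)\Gamma(a,y)-1$.
Since $\Gamma(a,y)\ge\Gamma(1,y)$, which tends to infinity, $t$ is in the
required range. Also $t=O(y^2)$ and $\ell<y^2$. Take $\lceil ty\rceil$
disjoint ladders of height $t$ and step $1$. Give each new player a target in
the top block of a different ladder. By Lemmas~\ref{lemma:plan}(c)
and~\ref{lemma:ladder}, the numbers of nodes and edges are at most
$M^{1-\varepsilon/2}y^{O(1)}+O(M^{3/4})\le M$.
\end{proof}

\begin{lemma}
\label{lemma:equal}
For all $c\ge1$, $\ell\ge3$, and $n\ge16\ell$, there is a balanced plan with
$b=\ell$ and no side paths whose game has at most $n$ nodes, and in which
some block has $\Omega(\Gamma_n(c\ell))$ residents.
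\end{lemma}

\begin{proof}
Take $M_0$ from Lemma~\ref{lemma:room} with $\varepsilon=1/2$, and enlarge it
so that $\ln n\le n^{1/3}$ for $n\ge M_0$. If $c\ell\ge\ln n$ or $n<M_0$, then
$\Gamma_n(c\ell)=O(c\ell)$. A ring of load $c\ell$ suffices, by
(\ref{eqn:ring}). Otherwise $\ell\le n^{1/3}$, and Lemma~\ref{lemma:room}
applies with $M=n$.
\end{proof}

The home routing of this plan is a Nash-routing, and only one bucket is used.
Lemma~\ref{lemma:plan}(a) identifies the optimum. We obtain:

\begin{theorem}[Tightness for sum-bucket games]
\label{theorem:bucket-lower}
For all $c\ge1$, $\ell\in\{3,7,15,\ldots\}$, and $n\ge16\ell$, some sum-bucket
game with $n$ nodes, $\C^*=c$, and $\D^*=\ell$ has
$PoA=\Omega(\Gamma_n(c\ell)/(c+\ell))$.
\end{theorem}

Busch and Kannan asked whether other functions of the two criteria, such as
weighted sums, could do better. In Lemma~\ref{lemma:equal} all allowed paths
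have the same length, and no player can lower its congestion. The lower bound
therefore applies to every such function that is monotone in the congestion.

\begin{corollary}
\label{corollary:any}
Let the player cost be any function of $(C_i,D_i)$ that is nondecreasing in
$C_i$. For all $c\ge1$, $\ell\ge3$, and $n\ge16\ell$, some game with $n$
nodes, $C^*=c$, and $D^*=\ell$ has a Nash-routing with
$C+D=\Omega(\Gamma_n(c\ell))$.
\end{corollary}

For the leading constant we measure the graph by its number of edges.
Let $W(c,\ell,m)$ be the largest price of anarchy of a sum-bucket game that
has at most $m$ edges and an optimal routing with $\C^*=c$ and $\D^*=\ell$.
For $x>0$, put
$$\sigma(x)=x+2^{\lfloor\lg x\rfloor}.$$
This function is increasing, and $3x/2<\sigma(x)\le2x$.

\begin{theorem}[Leading constant in sum-bucket games]
\label{theorem:exact}
For every $\varepsilon\in(0,1)$ there is an $m_0$ such that the following
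holds. Let $m\ge m_0$, $c\ge1$, and $\ell\in\{3,7,15,\ldots\}$, with
$c,\ell\le m^{1/3}$. Put $H=\ell+\Gamma_m(c\ell)$. Then
$$
\frac{\sigma((1-\varepsilon)H)}{c+\ell}\le W(c,\ell,m)
\le\frac{\sigma((1+\varepsilon)H)}{c+\ell}.
$$
\end{theorem}

\begin{proof}
Since $H\ge\Gamma_m(1)$, the value $H$ tends to infinity with $m$, uniformly
in $c$ and $\ell$.

For the upper bound, apply Lemma~\ref{lemma:height} with an optimal $\q$.
We have $K\le1+\lg m$, so $\ln(mK)\le(1+\varepsilon/2)\ln m$ for large $m$.
Lemma~\ref{lemma:gamma}(i) then gives $U+1\le(1+\varepsilon)H$.
In a Nash-routing, $\C\le U$, and $\D+1$ is a power of two that is at most
$U+1$. Hence $\C+\D\le\sigma(U+1)\le\sigma((1+\varepsilon)H)$.

For the lower bound, apply Lemma~\ref{lemma:room} with $M=m$ and with
$\varepsilon/2$ in place of $\varepsilon$. Put $R=t+\ell+1$. This is the cost
that a new player would pay on its detour. Add two disjoint side paths:
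\begin{itemize}
\item a single edge with $R-1$ residents, each of whom pays $R$ at home;
\item a path of length $2^{\lfloor\lg R\rfloor}-1$ with one resident, who pays
$2^{\lfloor\lg R\rfloor}\le R$ at home.
\end{itemize}
Since $t\ge c\ell/2$, there are $R\le4t$ new players. The side paths have
total length at most $R=O(m^{2/3})$. So the lemma permits this addition for
large $m$.

No player gains from its detour, so the home routing is a Nash-routing.
Its social cost is at least
$$(R-1)+(2^{\lfloor\lg R\rfloor}-1)\ge\sigma(R-2).$$
For large $m$ we have $R-2\ge(1-\varepsilon/2)H-1\ge(1-\varepsilon)H$.
By Lemma~\ref{lemma:plan}(a), the optimum has $\C^*=c$ and $\D^*=\ell$.
\end{proof}

The two bounds differ by a factor of at most $(1+\varepsilon)/(1-\varepsilon)$,
unless a power of two lies between $(1-\varepsilon)H$ and $(1+\varepsilon)H$.
If $c$ and $c\ell/\ln m$ tend to infinity, then $H=(1+o(1))c\ell$ by
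Lemma~\ref{lemma:gamma}(ii). The ratio of $W$ to $c\ell/(c+\ell)$ then lies
between $3/2-o(1)$ and $2+o(1)$. These two values are approached by taking
$c\ell$ a small constant fraction below or above a power of two.

\subsubsection{Sum-bucket Games and the Original Social Cost}

The ordinary congestion of an edge is the sum of its congestions in all
buckets. This costs one logarithmic factor, and the factor is unavoidable.

\begin{theorem}[Approximation of $C+D$]
\label{theorem:original}
In a sum-bucket game, let $C^*,D^*$ belong to a routing that minimizes $C+D$,
and put $g=\Gamma_n(C^*D^*)$. Then
$$
PoA'=O\left(\frac{g\log(2\min(g,n))}{C^*+D^*}\right)
=O(\min(C^*,D^*)\log n).
$$
For all sufficiently large $n$, all $c\ge1$, and all $3\le\ell\le n^{1/3}$,
some game with $n$ nodes, $C^*=c$, and $D^*=\ell$ attains the first bound up
to a constant factor.
\end{theorem}

\begin{proof}
A routing $\q$ with values $C^*,D^*$ has $\C(\q)\le C^*$ and $\D(\q)\le2D^*$.
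Lemma~\ref{lemma:height}, applied with these two bounds, gives
$U\le4\Gamma_n(2C^*D^*)\le8g$. In a Nash-routing, every channel carries at
most $U$ paths, and every path has length at most $\min(U,n)$. Thus at most
$1+\lg\min(U,n)$ buckets are used, and
$$C+D\le U(2+\lg\min(U,n)).$$
This is the first bound.

For the second bound, put $a=C^*D^*$. It suffices to show that
$g\log(2\min(g,n))=O(a\log n)$. If $a\ge\ln n$, this follows from $g=O(a)$.
If $a<\ln n$, then $g=O(\log n)$, and the definition of $\Gamma$ gives
$$g\ln(2g)=\ln n+g\ln(2a)+g-a=O(a\log n).$$

For the lower bound, apply Lemma~\ref{lemma:room} with $M=n$ and
$\varepsilon=1/2$. Then $t\ge g/2$, and $t$ tends to infinity with $n$.
Let $J=\lfloor\lg\min(t/4,\sqrt n)\rfloor$. For each $k=2,\ldots,J$, add a
side path of length $2^k$ with $\lfloor t/2\rfloor$ residents. These paths
all have the same second edge, and share no nodes other than its endpoints.
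There are fewer than $\frac12\lg n<\ln n$ of them, and their total length is
at most $2\sqrt n$. So the lemma permits the addition.

The side paths lie in different buckets. A resident of the path of length
$2^k$ therefore pays $\lfloor t/2\rfloor+2^{k+1}-1\le t$ at home, while its
detour would cost more than $t$. Hence the home routing is a Nash-routing.
The common edge has ordinary congestion
$(J-1)\lfloor t/2\rfloor=\Omega(g\log(2\min(g,n)))$.
\end{proof}

\section{Conclusions}
\label{section:conclusions}

The worst equilibrium of a sum-bucket game costs at most a constant times
$\C^*\D^*$, plus a term that is at most logarithmic in the size of the
network. Both terms are needed. Corollary~\ref{corollary:any} shows that the
product cannot be avoided by combining $C_i$ and $D_i$ in another monotone way.

The tight bounds also allow a comparison of sum and sum-bucket games under
the same objective $C+D$. Neither is always better. For $C^*=1$ and
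$3\le D^*\le n^{1/3}$, the worst ratio in sum games is
$\Theta(\log n/\log\log n)$. In sum-bucket games with $C^*=1$, it is
$\Theta(\log n)$ when $D^*=3$, but only $\Theta(\log\log n)$ when
$D^*=\lceil\ln n\rceil$.

Some questions remain open. Our instances give each player at most two paths,
and we do not know whether the same lower bounds hold when every path between
a player's endpoints is allowed. The lower bounds for sum games and for
$PoA'$ assume $D^*\le n^{1/3}$, and the answers may change when $D^*$ is close
to $n$. We have also not considered mixed equilibria.

\appendix
\section{Additional Proofs of Section \ref{section:definitions}}

\paragraph{Proof of Lemma~\ref{lemma:gamma}:}
(i) The function $I_a$ is continuous and increases from $0$ to infinity on
$[a,\infty)$. So $\Gamma$ is well defined, and is continuous and increasing in
$y$. If $a\le a'\le x$, the integral formula gives $I_{a'}(x)\le I_a(x)$.
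Taking $x=\Gamma(a',y)$ shows that $\Gamma(a,y)\le\Gamma(a',y)$.
The identity $I_{sa}(sx)=sI_a(x)$ gives $\Gamma(sa,sy)=s\Gamma(a,y)$.
The two inequalities follow from this identity and monotonicity.

(ii) Let $x=\Gamma(a,y)$ and $z=x-a$. For $a\le u\le x$ we have
$\ln(u/a)\ge(u-a)/u\ge(u-a)/x$. Integration gives $z^2\le2y(a+z)$. Hence
$z\le y+\sqrt{y^2+2ay}\le2y+\sqrt{2ay}$.

(iii) Both sides scale linearly with $(a,y)$, so we may take $a=1$.
The functions $\Gamma(1,y)$ and $1+y/\ln(2+y)$ are positive and continuous on
$[0,\infty)$. Since $I_1(x)\sim x\ln x$, their ratio tends to $1$ as
$y\to\infty$. The ratio therefore lies between two positive constants.

(iv) The case $t=a$ is immediate. For $t>a$, the function $\ln(u/a)$ is
nonnegative and increasing on $[a,t]$, so
$$
\sum_{j=a+1}^{t-1}\ln(j/a)\le I_a(t)\le\sum_{j=a+1}^{t}\ln(j/a)=\ln F_a(t).
$$
The two sums differ by $\ln(t/a)\le\ln t$.
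\hfill\rule{2mm}{2mm}

\end{document}
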